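# Optimal Backlog Decay Rates in a Finite-Memory Quantum Network with Risk-Sensitive Max-Weight Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum network in which links generate Bell pairs at random and a scheduler spends them on queued requests for shared entanglement. Vasantam and Towsley proved that Max-Weight scheduling stabilizes every feasible arrival rate when pairs live for one time-slot. We allow finite memories, in which each stored pair decoheres with a positive probability per slot, and we determine how small the backlog can be made. Arrivals are assumed to be i.i.d., bounded and nondegenerate, and some generation or measurement step must be able to fail. For every monotone norm of the backlog, such as the total backlog or the longest queue, we find the best exponential decay rate of its steady-state tail over all policies. We give a risk-sensitive version of Max-Weight that stabilizes the whole capacity region and attains this rate at every load. The same policy asymptotically minimizes the mean of the norm as the arrival rates approach a relative interior point of a facet of the region, and we compute the optimal constant. The policy needs the network parameters but not the arrival law. It solves a Markov decision problem on the memory states and is not claimed to run in polynomial time.

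## 1 Introduction

A quantum network turns Bell pairs on individual links into entangled states shared by distant users. Pair generation and swapping both fail at random, and stored pairs decohere. Requests therefore queue, and a scheduler has to decide which pairs to spend and which to keep.

Vasantam and Towsley [1] treated the case in which a pair is lost at the end of the slot in which it is created. Their main theorem says that Max-Weight scheduling stabilizes the network throughout its capacity region. Stability alone does not say how likely a large backlog is. What is the fastest rate at which this probability can decay? What is the smallest mean backlog near capacity? Can one policy achieve both when pairs can be stored? This paper answers these questions.

**Related work:** Max-Weight scheduling is due to Tassiulas and Ephremides [2]. Zubeldia, Jhunjhunwala and Maguluri [3] analyzed it in small switches with decohering memories. The closest work on general networks with memory is by Bhambay, Vasantam and Walton [4, 5]. They characterize the capacity region, show that Max-Weight can fail to achieve it, and recover throughput optimality by solving an average-reward Markov decision problem weighted by the queue lengths. Srikant [6] stabilizes a parameter-dependent fraction of the region in polynomial time for two-link requests. We know of no result for this model that identifies the optimal decay rate or the optimal heavy-traffic constant.

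Such results are known when service is governed by an exogenous, observed channel. Stolyar [7] found a policy with the optimal decay rate for the longest queue, and Sadiq and de Veciana [8] did so for the sum of two queues. Venkataramanan and Lin [9] showed that minimizing the drift of a suitable Lyapunov function maximizes the decay rate of that function. Heavy-traffic optimality with a single bottleneck was established by Stolyar [10], Meyn [11], and Eryilmaz and Srikant [12]. In our model, decisions change both the measurement noise and the future supply of pairs, so these theorems do not apply.

Several of our tools are classical. The multiplicative Bellman equation is due to Howard and Matheson [13], and we solve it by span contraction as in [14]. Risk-sensitive control was applied to buffer overflow in [15]. Exponential martingales with a Markov correction appear in [16]. We smooth the norm through its dual as in [17], use safety stocks in the spirit of [11], and use steady-state test functions as in [12].

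**Our Contributions:** Under assumptions (A1) and (A2) of Section 2, we prove the following.

- We identify a number $\theta^*$ such that every steady state of every policy satisfies $\mathbb P(\|Q\|>b)\ge\gamma e^{-\theta^*b}$, where $Q$ is the backlog and $\gamma>0$ does not depend on the policy (Theorem 1).
- We give a policy that stabilizes the whole capacity region without knowing the arrival law and has decay rate exactly $\theta^*$ (Theorem 2).
- In heavy traffic at a relative interior point of a facet, this policy also asymptotically minimizes $\mathbb E\|Q\|$. The optimal constant is given by a linear program (Theorem 3).
- Already in the model of [1], Max-Weight can have a strictly smaller decay rate, and its mean total backlog can exceed the optimum by an arbitrarily large factor (Section 5).

Section 2 describes the model and Section 3 defines the policy. Section 4 contains the main theorems, Section 5 evaluates an example, and Section 6 concludes. Three supporting lemmas are proved in the Appendix.

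## 2 System Model

There are $K$ links and $M$ request types. An attempt to serve type $i$ consumes one pair from each link of a nonempty set $L_i$ and succeeds with probability $q_i\in(0,1]$. Link $j$ holds at most $B_j$ pairs, where $1\le B_j<\infty$, and we put $B=\max_jB_j$. In each slot link $j$ generates a pair with probability $p_j\in(0,1]$, and each pair stored on it decoheres with probability $\mu_j\in(0,1]$.

Let $Q(n)\in\mathbb Z_+^M$ be the queue lengths in slot $n$, and let $X(n)\in\mathcal X=\prod_j\{0,\dots,B_j\}$ count the available pairs. When $X(n)=x$, the scheduler picks an action from

$$\mathcal A(x)=\Big\{a=(\sigma,z)\in\mathbb Z_+^M\times\mathbb Z_+^K:\ z_j+\sum_{i:\,j\in L_i}\sigma_i\le x_j\ \text{ for all } j\Big\},$$

subject to $\sigma\le Q(n)$. It makes $\sigma_i$ attempts for type $i$, keeps $z_j$ pairs on link $j$, and discards the rest. Then

$$Q(n+1)=Q(n)-D(n)+A(n),\qquad X_j(n+1)=\min\{B_j,\ \mathrm{Bin}(z_j,1-\mu_j)+T_j(n+1)\}.\tag{1}$$

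Here $D_i(n)\sim\mathrm{Bin}(\sigma_i,q_i)$, $T_j(n+1)\sim\mathrm{Bernoulli}(p_j)$, and $A(n)$ is the vector of new requests. Given the action, these variables and the decoherence outcomes are independent of each other and of the past. The initial state is fixed. The model of [1] is the case $B_j=\mu_j=1$.

We assume throughout:

**(A1)** The vectors $A(n)\in\mathbb Z_+^M$ are i.i.d. and bounded, with mean $\lambda$, and $\mathrm{Var}(u\cdot A)>0$ for every nonzero $u\ge0$.

**(A2)** $q_i\prod_{j\in L_i}p_j<1$ for at least one type $i$.

Independent Bernoulli arrivals with $0<\lambda_i<1$ satisfy (A1), and correlation between types is allowed. Assumption (A2) is used only to make $\theta^*$ finite. A policy may be randomized and may use the entire history.

**Definition 1 (Steady state).** A policy is *stable* if the time-averaged laws $t^{-1}\sum_{n\le t}\mathrm{Law}(Q(n),X(n),a(n))$ are tight. Any limit point of these laws is then a *steady state*.

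Let $(Q',X')$ be the state one slot after $(Q,X,a)$, and write $\Delta F=F(Q',X')-F(Q,X)$. In a steady state, $(Q',X')$ and $(Q,X)$ have the same law. Truncating $F$ and using dominated convergence gives

$$\mathbb E[\Delta F]=0\quad\text{whenever }\Delta F\text{ is integrable.}\tag{2}$$

## 3 Notation and Preliminary Results

Fix a monotone norm $\|\cdot\|$ on $\mathbb R^M$, meaning that $\|v\|\le\|v'\|$ whenever $|v_i|\le|v_i'|$ for all $i$. Let $\|\cdot\|_*$ be the dual norm, which is also monotone, and set

$$U=\{u\ge0:\|u\|_*\le1\}.$$

Then $\|Q\|=\max_{u\in U}u\cdot Q$ for $Q\ge0$. We write $|\cdot|$ for the Euclidean norm and $\mathbb E_a$ for expectation given $(Q,X,a)$. The positive constants $C$ and $\gamma$, and those in $O(\cdot)$, may change from line to line. They never depend on the state or on the policy.

For $s\in\mathbb R_+^M$ and $h:\mathcal X\to\mathbb R$, define the risk-sensitive and risk-neutral values of an action by

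$$R_s(h,a)=-\log\mathbb E_a\,e^{-s\cdot D-h(X')},\qquad R^0_s(h,a)=\mathbb E_a[s\cdot D+h(X')].$$

With $\varphi_i(t)=-\log(1-q_i+q_ie^{-t})$, we have

$$R_s(h,a)=\sum_i\sigma_i\varphi_i(s_i)-\log\mathbb E_a\,e^{-h(X')}.$$

Let $\mathcal P$ be the polytope of laws $\nu$ on pairs $(x,a)$, $a\in\mathcal A(x)$, under which $X'$ has the same law as $X$. Let $\bar\Lambda=\{\mathbb E_\nu D:\nu\in\mathcal P\}$.

**Lemma 1.** *For each $s\ge0$ there are a number $g(s)$ and a function $h_s\ge0$, with $h_s(0)=0$, such that*

$$g(s)+h_s(x)=\max_{a\in\mathcal A(x)}R_s(h_s,a),\qquad x\in\mathcal X.\tag{3}$$

*Put $\delta_s(x,a)=g(s)+h_s(x)-R_s(h_s,a)\ge0$. The same holds for $R^0$, giving $g^0,h^0,\delta^0$. The solutions can be chosen so that:*

*(a) All six quantities vanish at $s=0$ and are Lipschitz in $s$ on bounded sets. The risk-neutral ones are positively homogeneous in $s$.*

*(b) The differences $g-g^0$, $h_s-h^0_s$ and $\delta_s-\delta^0_s$ are $O(|s|^2)$ on bounded sets, and $g\le g^0$.*

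*(c) $g(\alpha s)\ge\alpha g(s)$ for $0<\alpha<1$.*

*(d) $g^0(s)=\max_{\lambda'\in\bar\Lambda}s\cdot\lambda'$.*

The proof is in Appendix A.

Any attempt can be replaced by a discard, and every type can be served at a positive rate. So $\bar\Lambda$ is a full-dimensional polytope that is closed downward in $\mathbb R_+^M$. Its facets outside the coordinate hyperplanes have nonnegative normals. Let $\mathcal C$ be the finite set of these normals, scaled so that $\|c\|_*=1$. The capacity region is

$$\Lambda=\{\lambda\ge0:\ u\cdot\lambda<g^0(u)\text{ for all nonzero }u\ge0\}.$$

This description through stationary laws is that of [4, 5]. When $B_j=\mu_j=1$, Lemma 1 of [1] shows that $\Lambda$ contains the region $\Lambda_Q$ of that paper.

Let $\Psi(s)=\log\mathbb E e^{s\cdot A}$ and $\Gamma(s)=\Psi(s)-g(s)$. The optimal decay rate will be

$$\theta^*=\inf\{\|s\|_*:\ s\ge0,\ s\ne0,\ \Gamma(s)\ge0\}.\tag{4}$$

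By (1), every action satisfies

$$\begin{aligned}
\mathbb E_a\,e^{\Delta(s\cdot Q-h_s(X))}&=e^{\Gamma(s)+\delta_s(X,a)},\\
\mathbb E_a\,\Delta(s\cdot Q-h^0_s(X))&=s\cdot\lambda-g^0(s)+\delta_s^0(X,a).
\end{aligned}\tag{5}$$

The second derivative of $t\mapsto\Psi(ts)$ is the variance of $s\cdot A$ under a tilted law. For $t\in[0,1]$ and bounded $s\ge0$, (A1) makes it at least a constant times $|s|^2$. Hence, for $\alpha\in[0,1]$,

$$\Psi(\alpha s)\le\alpha\Psi(s)-\gamma\alpha(1-\alpha)|s|^2,\qquad\Psi(s)\ge s\cdot\lambda+\gamma|s|^2.\tag{6}$$

Let $\theta_n$ be the value of (4) when the arrival law is replaced by the empirical law of $A(1),\dots,A(n-1)$. Set $\theta_n=1$ if $n=1$ or if that value is $0$ or $\infty$.

**Lemma 2.** *Let $\lambda\in\Lambda$. Then $0<\theta^*<\infty$, and $\Gamma\le0$ on $\theta^*U$. There is $s^*\ge0$ with $\|s^*\|_*=\theta^*$ and $\Gamma(s^*)=0$. Moreover, $\theta_n\to\theta^*$ almost surely.*

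The proof is in Appendix B.

The policy takes its weights from a smoothed version of the norm. Define

$$\rho(u)=\beta\sum_iu_i+\sum_{c\in\mathcal C}\sum_i|u_i-c_i|^{3/2},$$

where $\beta>0$ is fixed so that $\partial_i\rho\ge B$ on $U$ for all $i$. For $\theta>0$ put

$$\ell_\theta(Q)=\Big(1+\theta^{-2}+\sum_iQ_i\Big)^{1/3},\qquad\Phi_\theta(Q)=\max_{u\in U}\{u\cdot Q-\ell_\theta(Q)\rho(u)\}.$$

Let $u_\theta(Q)$ be the maximizer, which is unique because $\rho$ is strictly convex. The power $3/2$ makes $u_\theta$ move especially slowly near a facet normal. Theorem 3 relies on this.

**Definition 2 (Risk-Sensitive Max-Weight Scheduling).** In slot $n$, let $s=\theta_nu_{\theta_n}(Q(n))$. Choose an action in $\mathcal A(X(n))$ that maximizes

$$\sum_i\sigma_i\varphi_i(s_i)-\log\mathbb E_a\,e^{-h_s(X')}$$

and has $\sigma_i=0$ whenever $s_i=0$.

Such a maximizer exists, since attempts of weight zero can be replaced by discards. Lemma 3(a) below shows that it satisfies $\sigma\le Q(n)$.

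**Remark 1.** In the model of [1], the second term does not depend on the action. The rule then picks a maximum-weight matching, with weights $\varphi_i(s_i)$ in place of $q_iQ_i$.

**Lemma 3.** *Write $u=u_\theta(Q)$ and $\ell=\ell_\theta(Q)$. The following hold with constants independent of $\theta$.*

*(a) If $u_i>0$, then $Q_i\ge B$. If $\|u\|_*<1$, then $\|Q\|\le C\ell$.*

*(b) $\|Q\|-C\ell\le\Phi_\theta(Q)\le u\cdot Q\le\|Q\|$.*

*(c) Fix any $c\in\mathcal C$ and let $r=|u-c|^{1/2}/\ell+1/\ell^2$. Over one slot, $|\Delta u_\theta|\le Cr$ and $\Delta\Phi_\theta=u\cdot\Delta Q+O(r)$.*

*(d) $\sup_Q|u_{\theta'}(Q)-u_\theta(Q)|\to0$ as $\theta'\to\theta$.*

The proof is in Appendix C.

## 4 Main Results

We begin with the limits that every policy obeys.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If $\lambda\notin\Lambda$, no policy is stable.*

*(b) Let $s\ge0$ be nonzero with $\Gamma(s)\ge0$. There is $\gamma>0$ such that every steady state of every policy satisfies $\mathbb P(s\cdot Q>t)\ge\gamma e^{-t}$ for all $t\ge0$. In particular, for $\lambda\in\Lambda$,*

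$$\mathbb P(\|Q\|>b)\ge\gamma e^{-\theta^*b}\qquad\text{for all }b\ge0.$$

*Proof.* (a) Choose a nonzero $u\ge0$ with $u\cdot\lambda\ge g^0(u)$, and let $W=u\cdot Q-h_u^0(X)$. Then $W$ is bounded below and has bounded increments. By (5), $\mathbb E_a\Delta W\ge0$. In a steady state, (2) forces $\mathbb E_a\Delta W=0$ almost surely. The conditional variance of $\Delta W$ is at least $\mathrm{Var}(u\cdot A)>0$. Strict convexity gives $\mathbb E\,\Delta(e^{-W})>0$, contradicting (2).

(b) Let $V=\exp(s\cdot Q-h_s(X)+\max h_s)\ge1$ and $\xi=\Delta\log V$. Then $|\xi|\le k$ for a constant $k$, and $\mathbb E_ae^\xi\ge1$ by (5). Since $\mathbb E_a\xi^2\ge\mathrm{Var}(s\cdot A)$, we also have $\mathbb E_a[e^\xi-1-\xi]\ge\gamma_0$ for a constant $\gamma_0>0$.

For $y\ge1$, let $F=\min(V,y)-\log\min(V,y)$, which takes values in $[1,y]$. If $V\le ye^{-k}$, then

$$\mathbb E_a\Delta F=(V-1)\,\mathbb E_a[e^\xi-1]+\mathbb E_a[e^\xi-1-\xi]\ge\gamma_0.$$

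Otherwise $\Delta F\ge-y$. So (2) gives

$$\mathbb P(V>ye^{-k})\ge\frac{\gamma_0}{\gamma_0+y}.$$

Take $y=\exp(t+k+\max h_s)$. Then $V>ye^{-k}$ implies $s\cdot Q>t$, which proves the first bound. For the second, take $s=s^*$ and use $s^*\cdot Q\le\theta^*\|Q\|$. ∎

From now on $\lambda\in\Lambda$. We abbreviate $\theta=\theta^*$, $u=u_\theta(Q)$ and $s=\theta u$. Our Lyapunov function is an exponential of

$$Y=\theta\Phi_\theta(Q)-h_{\theta u_\theta(Q)}(X).$$

**Lemma 4.** *For every action and every $\alpha\in(0,1]$,*

$$\log\mathbb E_ae^{\alpha\Delta Y}\le\alpha\big(\Gamma(s)+\delta_s(X,a)+C\theta r\big)-\gamma\alpha(1-\alpha)|s|^2.\tag{7}$$

*Proof.* By Lemmas 1(a) and 3(c),

$$\Delta Y=s\cdot A+\zeta+O(\theta r),\qquad\zeta=h_s(X)-s\cdot D-h_s(X').\tag{8}$$

Given the state and action, $A$ and $\zeta$ are independent. Jensen's inequality gives

$$\log\mathbb E_ae^{\alpha\zeta}\le\alpha\log\mathbb E_ae^\zeta=\alpha\big(\delta_s(X,a)-g(s)\big).$$

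Adding the first inequality of (6) proves (7). ∎

**Theorem 2.** *Assume (A1) and (A2), and let $\lambda\in\Lambda$. Under Risk-Sensitive Max-Weight scheduling, for every $\alpha\in(0,1)$ there is $C_\alpha$ such that*

$$\limsup_{n\to\infty}\mathbb P(\|Q(n)\|>b)\le C_\alpha e^{-\alpha\theta^*b}\qquad\text{for all }b\ge0.$$

*Hence the policy is stable, and each of its steady states satisfies*

$$\lim_{b\to\infty}-\frac1b\log\mathbb P(\|Q\|>b)=\theta^*.$$

*No steady state of any policy has a larger decay rate.*

*Proof.* Fix $\alpha'\in(\alpha,1)$. The action in slot $n$ has $\delta_{s_n}=0$, where $s_n=\theta_nu_{\theta_n}(Q(n))$. By Lemmas 1(a) and 3(d),

$$\delta_s(X(n),a(n))\to0\quad\text{as }\theta_n\to\theta,\text{ uniformly in the state.}\tag{9}$$

We have $\Gamma(s)\le0$ by Lemma 2. As $|Q|\to\infty$, we have $\ell\to\infty$ and $\ell=o(|Q|)$. Thus $r\to0$, and by Lemma 3(a), $\|s\|_*=\theta$ outside a finite set of states.

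By (7) and (9), there are an interval $J$ around $\theta$ and constants $\eta\in(0,1)$ and $C$ such that, whenever $\theta_n\in J$,

$$\mathbb E\big[e^{\alpha'Y(n+1)}\mid\text{history up to the action in slot }n\big]\le(1-\eta)e^{\alpha'Y(n)}+C.$$

Fix $n_0$, and let $E_n$ be the event that $\theta_m\in J$ for $n_0\le m\le n$. These events decrease, and $E_n$ is known in slot $n$. Therefore

$$\mathbb E[e^{\alpha'Y(n+1)};E_{n+1}]\le(1-\eta)\,\mathbb E[e^{\alpha'Y(n)};E_n]+C.$$

Iterating and applying Markov's inequality gives

$$\limsup_n\mathbb P(Y(n)>y)\le\frac C\eta\, e^{-\alpha'y}+\mathbb P(\theta_m\notin J\text{ for some }m\ge n_0).$$

The last term vanishes as $n_0\to\infty$, by Lemma 2. Lemma 3(b) gives $Y=\theta\|Q\|-o(|Q|)$, so the stated bound follows. It implies tightness and passes to every steady state. Theorem 1(b) supplies the matching lower bound. ∎

By (9) and Lemma 2, every steady state of this policy satisfies

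$$\delta_{s}(X,a)=0\quad\text{almost surely.}\tag{10}$$

We next turn to the mean backlog. Fix the network. A *heavy-traffic sequence* is a sequence of arrival laws with the following properties:

- The laws have a common finite support, satisfy (A1), and have means $\lambda\in\Lambda$.
- They converge to the law of a vector $A^0$ that satisfies (A1).
- The limit mean $\lambda^0$ lies in the relative interior of a facet of $\bar\Lambda$, with normal $c\in\mathcal C$.

Put $\epsilon=g^0(c)-c\cdot\lambda$, which tends to $0$, and define

$$v(a)=\mathrm{Var}_a\big(c\cdot D+h^0_c(X')\big),\qquad v^*=\min\{\mathbb E_\nu v:\ \nu\in\mathcal P,\ \mathbb E_\nu D=\lambda^0\}.$$

Thus $v^*$ is the value of a finite linear program. It is the least service variance with which the rates $\lambda^0$ can be delivered.

**Theorem 3.** *Assume (A2). Along a heavy-traffic sequence, the following hold.*

*(a) Every steady state of every policy satisfies $\mathbb E\|Q\|\ge\mathbb E[c\cdot Q]\ge1/\theta^*-C$, with $C$ independent of $\epsilon$.*

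*(b) For any choice of steady states of Risk-Sensitive Max-Weight scheduling, $\theta^*\|Q\|$ converges in law to an exponential variable of mean one, and $\theta^*\mathbb E\|Q\|\to1$.*

*(c) The asymptotically minimal mean attained in (b) satisfies*

$$\lim\epsilon\,\mathbb E\|Q\|=\lim\frac{\epsilon}{\theta^*}=\frac{\mathrm{Var}(c\cdot A^0)+v^*}{2}.$$

*Proof.* The arrival laws converge to a law satisfying (A1). So the constants in (6) are uniform along the sequence, and so are those in (7) as long as $\theta$ stays bounded.

*Step 1: the location of $s^*$.* By (6) and $g\le g^0$, we have $\Gamma(tc)\ge-t\epsilon+\gamma t^2$ for $0\le t\le1$. Hence $\theta\le C\epsilon$.

Let $w\ge0$ with $\|w\|_*=1$. Write $w=tc+w_\perp$ with $w_\perp$ orthogonal to $c$. Then $t\ge0$ and $|t-1|\le\|w_\perp\|_*$, so $|w-c|\le C|w_\perp|$. The facet contains a relative ball around $\lambda^0$, so Lemma 1(d) gives

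$$g^0(w)-w\cdot\lambda^0\ge\gamma|w-c|.$$

Also $w\cdot(\lambda-\lambda^0)=-\epsilon+o(1)|w-c|$. By Lemma 1(b), there is $\kappa>0$ such that, far enough along the sequence,

$$\Gamma(\theta w)\le-\theta\big(\epsilon+\kappa|w-c|\big)+C_1\theta^2.\tag{11}$$

Taking $w=s^*/\theta$ yields

$$\gamma\epsilon\le\theta\le C\epsilon,\qquad s^*=\theta c+O(\theta^2).\tag{12}$$

Define

$$Y^*=s^*\cdot Q-h_{s^*}(X),\qquad W=\theta\big(c\cdot Q-h_c^0(X)\big),\qquad\delta^0=\delta^0_c(X,a).$$

For $P\in\{Y,Y^*,W\}$, let $m_P=\mathbb E_a\Delta P$ and $w_P=\mathbb E_a(\Delta P)^2$. All three increments are $O(\theta)$, so

$$m_P+\tfrac12w_P=\mathbb E_ae^{\Delta P}-1+O(\theta^3).\tag{13}$$

By (5), $m_W=\theta(\delta^0-\epsilon)$ and $\mathbb E_ae^{\Delta Y^*}=e^{\delta_{s^*}}$. By (12) and Lemma 1,

$$|Y^*-W|\le C\theta(1+\theta|Q|),\qquad w_{Y^*}=w_W+O(\theta^3),\qquad\delta_{s^*}=\theta\delta^0+O(\theta^2).\tag{14}$$

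*Step 2: proof of (a).* Take a steady state of any policy. We may assume that $\mathbb E[c\cdot Q]<\infty$. Applying (2) to $W$ gives $\mathbb E\delta^0=\epsilon$.

The variable $\delta^0$ takes finitely many values and $\delta_{s^*}\ge0$. So (14) implies $\delta_{s^*}\ge(1-C\theta)\theta\delta^0$. Applying (2) to $Y^*$ and using (13), we get

$$\tfrac12\mathbb Ew_W\ge\mathbb E\delta_{s^*}-C\theta^3\ge\theta\epsilon-C\theta^3.$$

Finally, apply (2) to $W^2$. Since $W\ge-C\theta$,

$$\theta\epsilon\,\mathbb EW=\theta\,\mathbb E[W\delta^0]+\tfrac12\mathbb Ew_W\ge\tfrac12\mathbb Ew_W-C\theta^3.\tag{15}$$

Thus $\mathbb EW\ge1-C\theta$. Part (a) follows from $W\le\theta c\cdot Q\le\theta\|Q\|$.

*Step 3: a uniform moment bound.* For the rest of the proof we work in a steady state of our policy. Let

$$\chi=\big(|u-c|-C_1\theta/\kappa\big)^+.$$

When $\|u\|_*=1$, (11) and Lemma 2 give $\Gamma(s)\le-\kappa\theta\chi$. Since $\ell\ge\theta^{-2/3}$, the error term in (7) satisfies

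$$C\theta r\le C\theta^{5/3}\chi^{1/2}+O(\theta^{13/6})\le\tfrac12\kappa\theta\chi+O(\theta^{13/6}).$$

By (7) and (10), on the event $\|u\|_*=1$,

$$\log\mathbb E_ae^{\alpha\Delta Y}\le-\tfrac12\alpha\kappa\theta\chi-\gamma\alpha(1-\alpha)\theta^2+O(\theta^{13/6}).\tag{16}$$

If $\|u\|_*<1$, Lemma 3(a) gives $\theta\|Q\|=O(\theta^{1/3})$. So for each fixed $y_0>0$, (16) holds on $\{Y\ge y_0\}$ once $\theta$ is small. Lemma 3(b) also gives

$$\big|Y-\theta\|Q\|\big|\le C\theta^{1/3}(1+\theta\|Q\|).\tag{17}$$

Let $F$ be smooth and nondecreasing, with $F(y)=0$ for $y\le1$ and $F(y)=e^{y/2}$ for $y\ge2$. There are three cases.

- If $Y>3$, then (16) with $\alpha=1/2$ gives $\mathbb E_a\Delta F(Y)\le-\gamma\theta^2F(Y)$.
- If $1/2\le Y\le3$, then (16) and Jensen's inequality give $m_Y\le o(\theta^2)$. Taylor's formula gives $\mathbb E_a\Delta F(Y)\le C\theta^2$.
- If $Y<1/2$, then $\Delta F(Y)=0$.

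By Theorem 2, $\mathbb EF(Y)<\infty$. So (2) yields $\mathbb EF(Y)\le C$. By (17), the variables $\theta\|Q\|$ are uniformly integrable along the sequence.

*Step 4: the weights concentrate at $c$.* Call $f$ a test function if it is smooth, $f,f',f''$ are bounded, and $f$ vanishes on $(-\infty,y_0]$ for some $y_0>0$. Applying (2) to an antiderivative of $f$ gives

$$\mathbb E\big[f(P)m_P+\tfrac12f'(P)w_P\big]=O(\theta^3),\qquad P\in\{Y,Y^*,W\}.\tag{18}$$

Let $f\ge0$. Using (13) and (16) with $\alpha=1$ in (18), we obtain

$$\tfrac14\kappa\theta\,\mathbb E[f(Y)\chi]\le\tfrac12\mathbb E[(f'-f)(Y)\,w_Y]+o(\theta^2).\tag{19}$$

The right side is $O(\theta^2)$. Hence $|u-c|\,\mathbf 1\{Y\ge y_0\}\to0$ in probability for every $y_0>0$.

Lemma 3(b) gives $Y\le W+\theta|u-c||Q|+O(\theta)$. On $\{Y<y_0\}$ we have $Y-W\le y_0+O(\theta)$. In the other direction, $W\le\theta\|Q\|$. Together with (14), (17) and Step 3, these bounds show that the differences between $Y$, $Y^*$, $W$ and $\theta\|Q\|$ tend to zero in probability.

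By (8), $\Delta Y-\Delta W=O\big(\theta(|u-c|+\theta+r)\big)$. So $\theta^{-2}(w_Y-w_W)\mathbf 1\{Y\ge y_0\}$ is bounded and tends to zero in probability. Define

$$I(f)=\tfrac12\mathbb E[(f'-f)(W)\,w_W].$$

By bounded convergence, the right side of (19) equals $I(f)+o(\theta^2)$.

On the other hand, $\mathbb E_ae^{\Delta Y^*}\ge1$. So (13), (14) and (18) with $P=Y^*$ give $I(f)\le o(\theta^2)$. The left side of (19) is nonnegative, and we conclude that

$$I(f)=o(\theta^2),\qquad\mathbb E[\chi;\,Y\ge y_0]=o(\theta)\quad\text{for every }y_0>0.\tag{20}$$

By linearity, the first statement holds for every $f\in C_c^\infty(0,\infty)$.

*Step 5: proof of (b).* By (10) and Lemma 1, $\delta^0\le C(|u-c|+\theta)$. Since $\delta^0$ takes finitely many values, $\delta^0\le C\chi$ for small $\theta$. Also, by (17), $W\ge y_0$ implies $Y\ge y_0/2$ for small $\theta$.

Let $f\in C_c^\infty(0,\infty)$. Then (20) gives $\mathbb E[f(W)\delta^0]=o(\theta)$, and (18) with $P=W$ becomes

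$$\theta\epsilon\,\mathbb Ef(W)=\tfrac12\mathbb E[f'(W)w_W]+o(\theta^2).$$

Subtracting this from the same identity for $f'$ gives

$$\theta\epsilon\,\mathbb E[(f'-f)(W)]=I(f')+o(\theta^2)=o(\theta^2).$$

By (12), every subsequential limit law $\pi$ of $W$ satisfies $\int(f'-f)\,d\pi=0$ for all such $f$. Therefore $\pi$ has a density $k e^{-y}$ on $(0,\infty)$ for some $k\le1$, and its remaining mass is at $0$. By uniform integrability, $\theta\mathbb E\|Q\|\to k$ along the subsequence. Part (a) forces $k=1$, which proves (b).

*Step 6: proof of (c).* Put $\sigma_A^2=\mathrm{Var}(c\cdot A^0)$. The steady-state law of $(X,a)$ belongs to $\mathcal P$ and has $\mathbb ED=\lambda$. By compactness, $\liminf\mathbb Ev\ge v^*$. Moreover $w_W\ge\theta^2\big(\mathrm{Var}(c\cdot A)+v(a)\big)$. Since $\mathbb EW\to1$, (15) gives

$$\liminf\epsilon/\theta\ge(\sigma_A^2+v^*)/2.$$

For the reverse inequality, expand $\delta_{s^*}\ge0$ to second order, using (12) and Lemma 1:

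$$g(s^*)\ge\mathbb E_a[s^*\cdot D+h_{s^*}(X')]-h_{s^*}(x)-\tfrac12\theta^2v(a)-O(\theta^3).$$

Averaging over a law $\nu$ that attains $v^*$ gives

$$g(s^*)\ge s^*\cdot\lambda^0-\tfrac12\theta^2v^*-O(\theta^3).$$

We also have $g(s^*)=\Psi(s^*)=s^*\cdot\lambda+\frac12\theta^2\sigma_A^2+o(\theta^2)$. By (12), $s^*\cdot(\lambda^0-\lambda)=\theta\epsilon+o(\theta^2)$. Hence $\limsup\epsilon/\theta\le(\sigma_A^2+v^*)/2$. ∎

**Remark 2.** In the model of [1], $h_c^0(x)$ is the maximum of $\sum_ic_iq_i\sigma_i$ over the matchings available in state $x$. The linear program then has the closed form

$$v^*=\sum_ic_i^2(1-q_i)\lambda_i^0+\mathrm{Var}\,h^0_c(T).$$

## 5 Numerical Results

We compare the two policies on a switch that belongs to the model of [1]. The numbers below are evaluations of the theorems and involve no simulation.

Fix an integer $m\ge2$. There are types $0,1,\dots,m^2$, each using one common link and one private link. All links have $p_j=\mu_j=B_j=1$, so one attempt is possible per slot. Let $q_0=1/m$ and $q_i=1$ for $i\ge1$.

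In each slot, the batch $d=(m,1,\dots,1)$ arrives with probability $\varrho/(2m^2)$, and otherwise nothing arrives. Here $\varrho\in(0,1)$ is the load. Assumptions (A1) and (A2) hold, and $g(s)=\max_i\varphi_i(s_i)$.

Start Max-Weight from empty queues. A batch adds one to every $q_iQ_i$, and a service lowers a largest $q_iQ_i$ by at most one. These products therefore stay within one of each other. So $Q$ stays within a bounded distance of the ray through $d$.

**Decay rate.** Take the Euclidean norm, whose square is the Lyapunov function of [1]. Let

$$t^*=\min\{s\cdot d:\ s\ge0,\ s\ne0,\ \Gamma(s)\ge0\}.$$

Theorem 1(b), applied to a minimizer, shows that the decay rate of $|Q|$ under Max-Weight is at most $t^*/|d|$.

At a minimizer, all the values $\varphi_i(s_i)$ are equal. Otherwise we could lower the largest values and raise a smaller one while keeping $s\cdot d$ fixed. This would make $\Gamma$ positive, and scaling $s$ down would contradict minimality. Since $\varphi_1(t)=t$ and $\varphi_0(t)<t/m$ for $t>0$, every minimizer has $s_0>ms_1$. So no minimizer is parallel to $d$.

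It follows that at least one inequality in

$$\theta^*=|s^*|\ge\frac{s^*\cdot d}{|d|}\ge\frac{t^*}{|d|}$$

is strict. Max-Weight thus has a strictly smaller decay rate than our policy at every load.

**Mean total backlog.** Now take $\|Q\|=\sum_iQ_i$ and let $\varrho\to1$. Then

$$c=\Big(1,\frac1m,\dots,\frac1m\Big),\qquad\epsilon=\frac{1-\varrho}{m},\qquad\mathrm{Var}(c\cdot A^0)=2-\frac1{m^2},\qquad v^*=\frac{m-1}{2m^2}.$$

By Theorem 3, our policy has

$$(1-\varrho)\,\mathbb E\sum_iQ_i\to m+\frac14-\frac3{4m}.$$

Under Max-Weight, $\sum_iQ_i=\frac{m+1}2\,c\cdot Q+O(1)$. By Theorem 3(a), its mean is asymptotically at least $(m+1)/2$ times as large. This second gap is the familiar cost of not giving priority to requests that are served quickly.

| $m$ | Limit of $(1-\varrho)\,\mathbb E\sum_iQ_i$ under our policy | Asymptotic lower bound for Max-Weight |
|---|---|---|
| 3 | 3 | 6 |
| 5 | 5.1 | 15.3 |
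| 15 | 15.2 | 121.6 |

## 6 Conclusions

For a quantum network with finite decohering memories, under (A1) and (A2), we found the optimal decay rate of every monotone norm of the backlog. For each such norm, one policy stabilizes the capacity region, attains that rate at every load, and asymptotically minimizes the mean at relative interior points of facets.

Three restrictions remain. We assume bounded, nondegenerate arrivals, whereas the stability theorem of [1] needs only finite second moments; some light-tail condition is unavoidable for exponential decay. We do not determine the optimal mean where several facets meet. Finally, the policy solves (3) on a state space that is exponential in the number of links, and it uses the facet normals of the capacity region. The request in [1] for a throughput-optimal policy of low complexity is therefore not settled here.

## Appendix A: Proof of Lemma 1

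Let $(\mathcal T_sh)(x)=\max_{a\in\mathcal A(x)}R_s(h,a)$. Fix $t\ge\max_is_i$. Let $\mathcal H_t$ be the compact convex set of functions with $h(0)=0$ and $0\le h(x+e_j)-h(x)\le t$ wherever this difference is defined.

*Invariance.* Let $h\in\mathcal H_t$. The function $\mathcal T_sh$ is nondecreasing because $\mathcal A(x)\subseteq\mathcal A(x+e_j)$.

An action in $\mathcal A(x+e_j)\setminus\mathcal A(x)$ becomes feasible at $x$ after we remove either one attempt that uses link $j$ or one pair kept on link $j$. Removing an attempt costs $\varphi_i(s_i)\le t$. Removing a kept pair changes $X'$ by at most one pair under the natural coupling, so it also costs at most $t$. Thus $h\mapsto\mathcal T_sh-(\mathcal T_sh)(0)$ maps $\mathcal H_t$ into itself.

*Contraction.* With probability at least $\prod_j\mu_j^{B_j}$, all kept pairs decohere and $X'=T$. Functions in $\mathcal H_t$ take values in $[0,t\sum_jB_j]$. So for any action and any $h\in\mathcal H_t$, the law of $X'$ tilted by $e^{-h}$ is at least $\eta_t\,\mathrm{Law}(T)$, where

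$$\eta_t=e^{-t\sum_jB_j}\prod_j\mu_j^{B_j}>0.$$

Differentiate $R_s(\cdot,a)$ along the segment from $h'$ to $h$. This shows that $R_s(h,a)-R_s(h',a)$ is the mean of $h-h'$ under a mixture of such tilted laws. Writing $\mathrm{sp}=\max-\min$, we obtain

$$\mathrm{sp}(\mathcal T_sh-\mathcal T_sh')\le(1-\eta_t)\,\mathrm{sp}(h-h').$$

The span is a complete metric on $\mathcal H_t$, so there is a unique fixed point $h_s$. It does not depend on the choice of $t\ge\max_is_i$. With $g(s)=(\mathcal T_sh_s)(0)$, it solves (3). The same argument without tilting applies to the risk-neutral operator $\mathcal T^0_s$.

*Parts (a) and (b).* The distance between the fixed points of two such contractions is at most $\eta_t^{-1}$ times the uniform distance between the maps. Each $\varphi_i$ is 1-Lipschitz, so $|\mathcal T_sh-\mathcal T_{s'}h|\le C|s-s'|$, and likewise for $\mathcal T^0$. This gives the Lipschitz bounds. Homogeneity follows from uniqueness.

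For $t=\max_is_i$ and $h\in\mathcal H_t$, the variable $s\cdot D+h(X')$ is $O(|s|)$. Hence $0\le R_s^0(h,a)-R_s(h,a)\le C|s|^2$, which gives the second-order estimates.

We also use a comparison principle: if $\mathcal T_sh\ge h+k$ for some function $h$, then $g(s)\ge k$. To see this, evaluate at a maximizer of $h-h_s$. The same principle holds for $\mathcal T_s^0$. Since $\mathcal T^0_sh_s\ge\mathcal T_sh_s=h_s+g(s)$, we get $g^0\ge g$.

*Part (c).* Jensen's inequality gives $R_{\alpha s}(\alpha h,a)\ge\alpha R_s(h,a)$. Hence $\mathcal T_{\alpha s}(\alpha h_s)\ge\alpha h_s+\alpha g(s)$, and the comparison principle applies.

*Part (d).* For $\nu\in\mathcal P$ we have $s\cdot\mathbb E_\nu D=g^0(s)-\mathbb E_\nu\delta_s^0\le g^0(s)$. Equality holds for a stationary law of the finite chain that always takes an action with $\delta^0_s=0$. ∎

## Appendix B: Proof of Lemma 2

By Lemma 1(b), $\Gamma(s)=s\cdot\lambda-g^0(s)+O(|s|^2)$. Since $\lambda\in\Lambda$, homogeneity and compactness give $s\cdot\lambda-g^0(s)\le-\gamma|s|$. So $\Gamma(s)<0$ for all small nonzero $s\ge0$, and $\theta^*>0$.

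Take $i$ as in (A2) and let $s=te_i$. We claim that $g(s)$ is bounded in $t$.

- If $q_i<1$, evaluate (3) at a maximizer of $h_s$. This gives $g(s)\le-B\log(1-q_i)$.
- If $p_j<1$ for some $j\in L_i$, evaluate (3) at a maximizer of $h_s$ over $\{x:x_j=0\}$. There $\sigma_i=0$, and $X'_j=0$ with probability $1-p_j$. This gives $g(s)\le-\log(1-p_j)$.

By (A1), $\lambda_i>0$, so $\Psi(te_i)\ge t\lambda_i\to\infty$. Hence $\theta^*<\infty$.

By continuity, the infimum in (4) is attained at some $s^*$. Since $\Gamma<0$ on $\{s\ge0:0<\|s\|_*<\theta^*\}$, we have $\Gamma\le0$ on $\theta^*U$ and $\Gamma(s^*)=0$.

Let $\Gamma_n$ be the empirical version of $\Gamma$. The arrival law has finite support, so almost surely $\Gamma_n\to\Gamma$ uniformly on compact sets. By convexity and Lemma 1(c), $\Gamma_n(\alpha s)\le\alpha\Gamma_n(s)$ for $0<\alpha<1$. By (6), the corresponding inequality for $\Gamma$ is strict when $s\ne0$.

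For $t>1$, it follows that $\Gamma(ts^*)>0$. So the empirical infimum is eventually at most $t\theta^*$.

For $0<t<1$, $\Gamma$ is negative on the compact set $\{s\ge0:\|s\|_*=t\theta^*\}$. Eventually $\Gamma_n$ is negative there too, and hence at every nonzero $s\ge0$ of smaller norm. So the empirical infimum is eventually at least $t\theta^*$. Thus $\theta_n\to\theta^*$ almost surely. ∎

## Appendix C: Proof of Lemma 3

(a) If $u_i>0$, we can decrease $u_i$ within $U$. Optimality then gives $Q_i\ge\ell\,\partial_i\rho(u)\ge B$. If $\|u\|_*<1$, we can increase any coordinate within $U$. Then $Q_i\le\ell\,\partial_i\rho(u)\le C\ell$ for all $i$.

(b) This follows from $0\le\rho\le C$ on $U$.

(c) and (d) Let $u$ and $u'$ be the maximizers for two pairs $(Q,\ell)$ and $(Q',\ell')$, and put $\omega=|u'-u|$. Adding their first-order optimality conditions gives

$$\ell\,\big(\nabla\rho(u')-\nabla\rho(u)\big)\cdot(u'-u)\le\big(|Q'-Q|+C|\ell'-\ell|\big)\,\omega.$$

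The function $|t|^{3/2}$ has a locally absolutely continuous derivative, and its second derivative is $\frac34|t|^{-1/2}$. Keep only the terms of $\rho$ that belong to $c$, since the others are convex. If $\omega>0$, the left side is then at least $\frac34\ell\omega^2(|u-c|+\omega)^{-1/2}$. Therefore

$$\omega\le\frac C\ell\,\big(|Q'-Q|+|\ell'-\ell|\big)\,\big(|u-c|+\omega\big)^{1/2}.\tag{21}$$

Also $|\ell'-\ell|\le|\ell'^3-\ell^3|/\ell^2$.

For (d), take $Q'=Q$ and $\ell'=\ell_{\theta'}(Q)$. Since $\ell\ge1$, (21) gives $\omega\le C|\theta'^{-2}-\theta^{-2}|$ for all $Q$.

For (c), over one slot $|Q'-Q|\le C$ and $|\ell'-\ell|\le C/\ell^2$. Then (21) gives

$$\omega\le\frac{C|u-c|^{1/2}}{\ell}+\frac\omega2+\frac{C}{\ell^2},$$

so $\omega\le Cr$. Finally, use each maximizer as a candidate in the other problem:

$$u\cdot\Delta Q-(\ell'-\ell)\rho(u)\le\Delta\Phi_\theta\le u'\cdot\Delta Q-(\ell'-\ell)\rho(u').$$

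Hence $\Delta\Phi_\theta=u\cdot\Delta Q+O(r)$. ∎
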